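\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal H^{n-1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the Sobolev trace inequality on John domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the trace theorem of Su and Zhang for $W^{1,1}$-functions on a John domain $\Omega$ whose boundary obeys an upper density bound and
$$\Hn(\partial\Omega\setminus\partial_*\Omega)=0.$$
One maximal function estimate, proved by Fubini's theorem, gives the trace inequality and also reduces the existence of traces to bounded functions. For these, existence follows from the densities of level sets. No Whitney decomposition, Plateau problem or earlier trace theorem is used.
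\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge2$, and write $|\cdot|$ for the Lebesgue measure on $\R^n$ and $\Hn$ for the $(n-1)$-dimensional Hausdorff measure. A bounded open convex set $K\ni0$ determines the \emph{Wulff perimeter}
$$P_K(E)=\int_{\partial^*E}\sup_{y\in K}\,y\cdot\nu_E\,d\Hn$$
of a set $E$ of finite perimeter, with reduced boundary $\partial^*E$ and outer normal $\nu_E$. When $E$ and $K$ both have the volume of the unit ball, Figalli, Maggi and Pratelli \cite{FMP2010} proved that
$$P_K(E)-P_K(K)\ge c(n)\min_{x\in\R^n}|E\Delta(x+K)|^2.$$
The sharp exponent $2$ comes from a trace inequality, with a controlled constant, on a set close to $E$. With this application in view, Su and Zhang \cite{SZ2024} established such an inequality on a class of John domains. The purpose of this note is to simplify the proof of their theorem.

\subsection{Literature: John domains and traces}
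For a domain $\Omega\subset\R^n$ we put $d(z):=\dist(z,\partial\Omega)$.

\begin{defn}
Let $J\ge1$. A bounded domain $\Omega\subset\R^n$ is $J$-John with center $x_0\in\Omega$ if for each $y\in\Omega$ there is a curve $\gamma\colon[0,\ell]\to\Omega$, parametrized by arc length, with $\gamma(0)=y$, $\gamma(\ell)=x_0$ and
\begin{equation}\label{John}
t\le J\,d(\gamma(t))\quad\text{for all } t.
\end{equation}
\end{defn}

These domains support the Sobolev--Poincar\'e inequality \cite{B1988}, and under a separation condition they are the only bounded domains that do \cite{BK1995}. John domains with Ahlfors regular boundary were studied by David and Semmes \cite{DS1998}. General criteria for the existence and integrability of traces are due to Maz'ya \cite[Theorem 9.6.4]{M2011} and Ziemer \cite[Sections 5.10 and 5.14]{Z1989}. Both require a comparison, for subsets of $\Omega$, between the perimeter on $\partial\Omega$ and the perimeter inside $\Omega$.

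More recently, Su, Wang and Zhang \cite{SWZ2026} proved that these criteria are equivalent, and recorded a $BV$ version and a partial converse of the theorem below. Huang, Lahti, Li and Wang \cite[Corollary 1.8]{HLLW2026} used fractional boxing inequalities to obtain a related estimate for measures inside a John domain.

\subsection{Trace inequality}
Let $E^{(\lambda)}$ be the set of points $x$ at which a measurable set $E$ has density $\lambda$, that is, $|E\cap B_r(x)|/|B_r(x)|\to\lambda$ as $r\to0^+$. The measure-theoretic boundary $\partial_*E$ is the complement of $E^{(0)}\cup E^{(1)}$. We write $u_A=\fint_Au$ for the mean of $u$ over $A$.

\begin{thm}[{\cite[Theorem 1.3]{SZ2024}}]\label{main}
Let $\Omega\subset\R^n$ be a bounded $J$-John domain of finite perimeter such that
\begin{equation}\label{one side}
\Hn(\partial\Omega\setminus\partial_*\Omega)=0
\end{equation}
and, for some $a_0>0$,
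\begin{equation}\label{upper}
\Hn(\partial\Omega\cap B_r(x))\le a_0r^{n-1}\quad\text{whenever } x\in\partial\Omega \text{ and } 0<r<r_0=c(n)\diam(\Omega).
\end{equation}
Let $u\in W^{1,1}(\Omega)$. Then at $\Hn$-almost every $x\in\partial\Omega$ the finite limit
\begin{equation}\label{trace}
Tu(x):=\lim_{r\to0^+}\fint_{\Omega\cap B_r(x)}u\,dy
\quad\text{exists, and}\quad
\lim_{r\to0^+}\fint_{\Omega\cap B_r(x)}|u-Tu(x)|\,dy=0.
\end{equation}
Furthermore,
\begin{equation}\label{inequality}
\inf_{c\in\R}\int_{\partial\Omega}|Tu-c|\,d\Hn\le C(n)\,a_0J^{n+1}\int_\Omega|Du|\,dz.
\end{equation}
\end{thm}

In \cite{SZ2024} the constant is stated as $C(n,a_0,J)$, and most of the work goes into \eqref{trace}. Ziemer's criterion is verified there by smoothing a given set, replacing it with the solution of a Plateau problem, and combining density estimates for perimeter minimizers with a Whitney covering. Ziemer's trace theorem then gives \eqref{trace}. A second argument, with chains of Whitney cubes ending at boundary points, gives the inequality.

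\subsection{Method: A maximal function on the boundary}
We reverse the order, and prove an inequality before knowing that traces exist. For $v\in L^1(\Omega)$ and $x\in\partial\Omega$, set
$$Mv(x):=\sup_{r>0}\frac1{|B_r(x)|}\int_{\Omega\cap B_r(x)}|v|\,dy.$$
This function is lower semicontinuous, and hence Borel.

\begin{prop}\label{maximal}
Let $\Omega$ be a bounded $J$-John domain with center $x_0$ that satisfies \eqref{upper}, and let $U:=B_{d(x_0)/2}(x_0)$. Then for every $u\in W^{1,1}(\Omega)$,
\begin{equation}\label{max inequality}
\int_{\partial\Omega}M(u-u_U)\,d\Hn\le C(n)\,a_0J^{n+1}\int_\Omega|Du|\,dz.
\end{equation}
\end{prop}

The reason is that the John condition bounds $M(u-u_U)(x)$ by the integral of $|Du|$ against the Poisson-type kernel $d(z)/|x-z|^n$, while \eqref{upper} bounds the integral of this kernel over $x\in\partial\Omega$, uniformly in $z$.

Given \eqref{max inequality}, it is enough to prove \eqref{trace} for a dense class, and we take the bounded functions. At almost every boundary point $\Omega$ has density $1/2$, and a typical superlevel set has density $0$ or $1/2$. Each such set therefore fills asymptotically none or all of $\Omega$, and the trace is the level at which one case changes into the other.

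Several ingredients are known. Lemma~\ref{pointwise} and its proof by averaging along John curves are due to Drelichman and Dur\'an \cite{DD2008}, who refined the representation formulas of Reshetnyak \cite{R1980} and Martio \cite{M1988}. The kernel bound \eqref{kernel} is an elementary case of Hedberg's estimate \cite{H1972} for truncated Riesz potentials, which \cite{DD2008} also uses. Reading boundary values from level sets is the idea behind the rough trace of Burago and Maz'ya; see \cite[Section 9.5]{M2011} and \cite{L2021}. The covering argument in Lemma~\ref{bounded} is standard; compare \cite[Propositions 3.62 and 4.4]{AFP2000}. A whole-space analogue of \eqref{max inequality} is due to Adams \cite{A1988}, and \eqref{upper} enters through Fubini's theorem in \cite{SZ2024} as well. Our contribution is to derive both conclusions of Theorem~\ref{main} by way of \eqref{max inequality}. Apart from the three textbook facts stated in Section~\ref{sec:prelim}, all the ingredients we need are proved below.

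After the preliminaries, we prove Proposition~\ref{maximal} in Section~\ref{sec:max} and Theorem~\ref{main} in Section~\ref{sec:trace}.

\section{Traces on John domains}

\subsection{Preliminary}\label{sec:prelim}
The symbol $C(n)$ denotes a dimensional constant that may change from line to line, and $B_1$ is the unit ball centered at the origin. We use the following facts.

\begin{enumerate}
\item[(i)] \emph{Meyers--Serrin theorem} \cite{MS1964}. For every open set $\Omega$, the space $C^\infty(\Omega)\cap W^{1,1}(\Omega)$ is dense in $W^{1,1}(\Omega)$.
\item[(ii)] \emph{Lower semicontinuity and coarea} \cite[Section 3.1 and Theorem 3.40]{AFP2000}. If $f$ is the $L^1$-limit of a bounded sequence in $W^{1,1}(\R^n)$, then $f\in BV(\R^n)$, and $\{f>t\}$ has finite perimeter in $\R^n$ for almost every $t$.
\item[(iii)] \emph{Federer's theorem} \cite[Theorem 3.61]{AFP2000}. A set of finite perimeter in $\R^n$ has density $0$, $1/2$ or $1$ at $\Hn$-almost every point of $\R^n$.
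\end{enumerate}

We also note that \eqref{upper} extends to all balls:
\begin{equation}\label{growth}
\Hn(\partial\Omega\cap B_s(z))\le C(n)\,a_0s^{n-1}\quad\text{for all } z\in\R^n \text{ and } s>0.
\end{equation}
Indeed, if $s<r_0/2$ and $B_s(z)$ contains a point $x\in\partial\Omega$, then $B_s(z)\subset B_{2s}(x)$. If $s\ge r_0/2$, cover the whole of $\partial\Omega$ by $C(n)$ balls of radius $r_0/2$ centered on $\partial\Omega$. In particular, $\Hn(\partial\Omega)<\infty$.

\subsection{Maximal inequality}\label{sec:max}
Let $\Omega$ and $U$ be as in Proposition~\ref{maximal}. For $y\in\R^n$ and $z\in\Omega$, define
$$k(y,z):=|y-z|^{1-n}\,\chi_{\{|y-z|\le3Jd(z)\}}.$$

\begin{lem}[\cite{DD2008}]\label{pointwise}
For every $u\in C^1(\Omega)$ and $y\in\Omega$,
$$|u(y)-u_U|\le C(n)J^n\int_\Omega k(y,z)\,|Du(z)|\,dz.$$
\end{lem}

\begin{proof}
Let $\gamma\colon[0,\ell]\to\Omega$ be a John curve from $y$ to $x_0$. By \eqref{John}, $\ell\le R:=Jd(x_0)$. Put $\gamma(t):=x_0$ for $\ell\le t\le R$. Then $\gamma$ is $1$-Lipschitz and \eqref{John} holds on $[0,R]$. Hence the balls $U_t:=B_{t/(2J)}(\gamma(t))$ lie in $\Omega$, and $U_R=U$.

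For $\xi\in B_1$, the path $t\mapsto\gamma(t)+t\xi/(2J)$ starts at $y$, stays in $\Omega$, and has speed at most $3/2$. Integrating $Du$ along it and averaging over $\xi$, we get
$$|u(y)-u_U|\le\frac32\int_0^R\fint_{U_t}|Du(z)|\,dz\,dt=C(n)J^n\int_\Omega|Du(z)|\int_0^R\chi_{U_t}(z)\,\frac{dt}{t^n}\,dz.$$
If $z\in U_t$, then $|y-z|\le3t/2$ and $d(z)\ge t/(2J)$. So the inner integral vanishes unless $|y-z|\le3Jd(z)$, and it is always at most $\int_{2|y-z|/3}^\infty t^{-n}\,dt=C(n)|y-z|^{1-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{maximal}]
If $u_j\to u$ in $L^1(\Omega)$, then $M(u-u_U)\le\liminf_jM(u_j-(u_j)_U)$ pointwise, because the integrals over each fixed ball converge. By (i) and Fatou's lemma, we may thus assume that $u$ is smooth in $\Omega$.

\medskip
\noindent{\bf Step 1: Average over a ball.}
For $x\in\partial\Omega$, $z\in\Omega$ and $r>0$, we claim that
\begin{equation}\label{kernel}
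\fint_{B_r(x)}k(y,z)\,dy\le C(n)J\,\frac{d(z)}{|x-z|^n}.
\end{equation}
If $|x-z|\le2r$, this follows from $\int_{\R^n}k(y,z)\,dy=3n|B_1|Jd(z)$. If $|x-z|>2r$, it follows from $k(y,z)\le3Jd(z)|y-z|^{-n}$, since then $|y-z|\ge|x-z|/2$ for all $y\in B_r(x)$.

Integrate the estimate of Lemma~\ref{pointwise} over $y\in\Omega\cap B_r(x)$ and apply \eqref{kernel}. As the right-hand side of \eqref{kernel} does not depend on $r$,
\begin{equation}\label{Poisson}
M(u-u_U)(x)\le C(n)J^{n+1}\int_\Omega\frac{d(z)}{|x-z|^n}\,|Du(z)|\,dz.
\end{equation}

\medskip
\noindent{\bf Step 2: Integrate over the boundary.}
Fix $z\in\Omega$. We have $|x-z|^{-n}=n\int_{|x-z|}^\infty s^{-n-1}\,ds$, and $B_s(z)$ misses $\partial\Omega$ for $s\le d(z)$. Thus \eqref{growth} gives
$$\int_{\partial\Omega}\frac{d\Hn(x)}{|x-z|^n}=n\int_{d(z)}^\infty\frac{\Hn(\partial\Omega\cap B_s(z))}{s^{n+1}}\,ds\le\frac{C(n)\,a_0}{d(z)}.$$
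Integrating \eqref{Poisson} over $\partial\Omega$ and using Fubini's theorem, we obtain \eqref{max inequality}.
\end{proof}

\subsection{Trace inequality}\label{sec:trace}
For $x\in\partial\Omega$ and $v\in L^1(\Omega)$, write
$$[v]_x:=\limsup_{r\to0^+}\fint_{\Omega\cap B_r(x)}|v|\,dy.$$
This quantity is subadditive in $v$, and $[b]_x=|b|$ for a constant $b$. If $[u-b]_x=0$ for some $b\in\R$, then \eqref{trace} holds at $x$ with $Tu(x)=b$. We first find such a number when $u$ is bounded. The John condition is not needed for this.

\begin{lem}\label{bounded}
Let $\Omega$ be a bounded open set with $\Hn(\partial\Omega)<\infty$, and let $u\in W^{1,1}(\Omega)$ be bounded. Then for $\Hn$-almost every $x\in\Omega^{(1/2)}$ there is $b\in\R$ with $[u-b]_x=0$.
\end{lem}

\begin{proof}
After adding a constant and rescaling, we may assume that $0\le u\le1$. Extend $u$ by zero outside $\Omega$.

\medskip
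\noindent{\bf Step 1: The superlevel sets have finite perimeter.}
Since $\partial\Omega$ is compact and has finite $\Hn$-measure, for each $\delta>0$ it is covered by finitely many open balls $B_{r_i}(x_i)$ with $r_i<\delta$ and $\sum_ir_i^{n-1}\le A$, where $A$ does not depend on $\delta$. The Lipschitz function
$$\eta_\delta(y):=\min\Big\{1,\ \min_i\,r_i^{-1}\dist\big(y,B_{r_i}(x_i)\big)\Big\}$$
vanishes near $\partial\Omega$ and satisfies $|D\eta_\delta|\le\sum_ir_i^{-1}\chi_{B_{2r_i}(x_i)}$ almost everywhere. Hence $\eta_\delta u\in W^{1,1}(\R^n)$ and
$$\int_{\R^n}|D(\eta_\delta u)|\,dy\le\int_\Omega|Du|\,dy+C(n)A.$$
Also $\eta_\delta=1$ outside $\bigcup_iB_{2r_i}(x_i)$, a set of measure at most $C(n)A\delta$, so $\eta_\delta u\to u$ in $L^1(\R^n)$ as $\delta\to0$. By (ii), there is a countable dense set $S\subset(0,\infty)$ such that $E_t:=\{u>t\}\subset\Omega$ has finite perimeter in $\R^n$ for each $t\in S$.

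\medskip
\noindent{\bf Step 2: Choose the level $b$.}
By (iii), at $\Hn$-almost every $x\in\Omega^{(1/2)}$ each $E_t$ with $t\in S$ has density $0$ or $1/2$; density $1$ is impossible because $E_t\subset\Omega$. Fix such a point $x$, and let
$$b:=\inf\{t\in S: E_t\text{ has density $0$ at }x\}\in[0,1].$$
Let $t\in S$. If $t>b$, then $E_t$ has density $0$ at $x$, as the sets $E_t$ decrease. If $t<b$, then $\Omega\setminus E_t$ has density $1/2-1/2=0$ at $x$. Since $S$ is dense in $(0,\infty)$ and $u\ge0$, the set $\{y\in\Omega:|u(y)-b|>\epsilon\}$ therefore has density $0$ at $x$ for every $\epsilon>0$. As $|u-b|\le1$ and $x\in\Omega^{(1/2)}$, this gives $[u-b]_x\le\epsilon$ for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{one side} and (iii), $\Hn$-almost every $x\in\partial\Omega$ belongs to $\Omega^{(1/2)}$. At these points
\begin{equation}\label{compare}
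[v]_x\le2Mv(x)\quad\text{for all } v\in L^1(\Omega).
\end{equation}

\medskip
\noindent{\bf Step 1: Proof of \eqref{trace}.}
For $j\in\mathbb N$, put
$$w_j:=u-\max\{-j,\min\{u,j\}\}\quad\text{and}\quad v_j:=w_j-(w_j)_U.$$
Then $u-v_j$ is a bounded function in $W^{1,1}(\Omega)$, and $\int_\Omega|Dw_j|=\int_{\{|u|>j\}}|Du|\to0$. By Proposition~\ref{maximal}, $Mv_j\to0$ in $L^1(\partial\Omega,\Hn)$. We pass to a subsequence that converges $\Hn$-almost everywhere.

For $\Hn$-almost every $x\in\partial\Omega$, Lemma~\ref{bounded} provides numbers $b_j$ with $[u-v_j-b_j]_x=0$ for all $j$, and then
$$[u-b_j]_x\le[v_j]_x\le2Mv_j(x)\to0.$$
Since $|b_i-b_j|\le[u-b_i]_x+[u-b_j]_x$, the numbers $b_j$ converge to some $b\in\R$. Finally, $[u-b]_x\le[u-b_j]_x+|b_j-b|\to0$, which proves \eqref{trace}.

\medskip
\noindent{\bf Step 2: Proof of \eqref{inequality}.}
The function $Tu$ is $\Hn$-measurable, being an almost everywhere limit of continuous functions on $\partial\Omega$. By \eqref{trace} and \eqref{compare},
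$$|Tu(x)-u_U|\le[u-u_U]_x\le2M(u-u_U)(x)\quad\text{for $\Hn$-almost every } x\in\partial\Omega.$$
Proposition~\ref{maximal} now gives \eqref{inequality}, with $c=u_U$.
\end{proof}

\begin{rem}
Assumption \eqref{one side} was used only to know that $\Omega$ has density $1/2$ at almost every boundary point. Without it, the same proof gives \eqref{trace} and \eqref{inequality} with $\partial_*\Omega$ in place of $\partial\Omega$. On the rest of the boundary \eqref{trace} may fail, as is shown by the polar angle on the planar slit disk $B_1\setminus([0,1)\times\{0\})$.
\end{rem}

\end{document}
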